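\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm,accents,enumerate}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\clip}[1]{\accentset{\frown}{#1}}
\newcommand{\indi}[1]{\bm{1}\{#1\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\mathbb{P}_n}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\LS}{L_{\mathrm{LS}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{Support Vector Regression for Right Censored Data\\ without Positivity: Exact Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

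\begin{document}
\maketitle

\begin{abstract}
We determine how far the positivity assumption in the censored support vector regression of Goldberg and Kosorok can be weakened. For every distribution of an independent censoring time, we find the minimax learning rates for the truncated mean and for quantiles, up to constants that do not depend on that distribution. Let $G$ be the censoring survival function, $\tau$ the end of follow-up, and $p$ the entropy exponent of the kernel. The mean can be learned at the uncensored rate if and only if $G(t)\gtrsim(\tau-t)^2$. For quantiles, in the absence of a variance bound, the exact condition is $\int_0^\tau(\tau-t)^{1-2p}\,dt/G(t)<\infty$. A convex program with Kaplan--Meier weights attains the optimal rates. In contrast, positivity is necessary for every method that discards the covariates of censored subjects, as the usual weighted support vector machine does.
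\end{abstract}

\noindent\emph{Keywords:} support vector regression, right censored data, positivity, minimax lower bound.

\section{Introduction}

In many clinical studies, patients enter over time and are followed until a common closing date. Few of them are observed for long, and the probability of remaining uncensored falls to zero at the maximal follow-up time $\tau$. Our aim is to find what this costs when the truncated mean, or a quantile, of the failure time is learned as a function of the covariates.

\citet{GK}, hereafter GK, introduced a support vector machine (SVM) for such problems. It weights each uncensored observation by the inverse of its probability of being uncensored. Their learning rates depend on an entropy exponent $p$, an approximation exponent $\beta$ and a variance exponent $\vartheta$. They all require \emph{positivity}: the censoring survival function $G$ must satisfy $G(\tau-)>0$. This excludes uniform censoring on $[0,\tau]$, which appears in four of their five simulation settings. GK close by asking what happens when positivity fails, and whether something more efficient than inverse weighting is available.

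In this paper we answer both questions for censoring that is independent of the failure time and the covariates. For every $G$ we prove a lower bound on the sample size needed to reach a given excess risk. We match it, up to constants free of $G$, with a convex SVM that uses Kaplan--Meier weights. It follows that the uncensored learning rate is attainable exactly when
\[
\begin{array}{ll}
\inf_{t<\tau} G(t)/(\tau-t)^2>0, & \text{for the mean;}\\[4pt]
\int_0^\tau (\tau-t)^{1-2p}\,dt/G(t)<\infty,\quad & \text{for quantiles with }\vartheta=0;\\[4pt]
G(\tau-)>0, & \text{for quantiles with }\vartheta>0.
\end{array}
\]
The second condition shows that the amount of censoring one can tolerate depends on the kernel. The three conditions also show that, in the worst case, the median is more sensitive to the tail of $G$ than the truncated mean is.

We also find the limit of the GK approach. With true or Kaplan--Meier weights, their SVM never reads the covariates of a censored subject. We compute the minimax rate over all methods with this property, allowing the data to be truncated first at the most favorable time. This rate is polynomially slower than the optimal one whenever $G$ vanishes like a power of $\tau-t$. For the median under uniform censoring, with $\beta=1$, $\vartheta=0$ and $p<1/2$, the two rates are $n^{-1/3}$ and $n^{-1/2}$.

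Several lines of earlier work are related. \citet{Gill} and \citet{Stute} give tail conditions for the asymptotic normality of Kaplan--Meier functionals, for a fixed distribution and without covariates. \citet{ACP} prove risk bounds for weighted empirical risk minimization on a domain where the censoring survival function is bounded below. \citet{LG} and \citet{Sand} study doubly robust learners for missing and censored responses. \citet{DEV} propose a censored quantile loss that is meant to improve on inverse weighting. Optimal rates for uncensored kernel least squares are due to \citet{CDV} and \citet{SHS}. We are not aware of earlier matching bounds for kernel classes when $G$ vanishes at $\tau$.

We do not claim the unbiased loss behind our upper bound as new. It is an augmented inverse-weighted loss \citep{RRZ,RvdL} whose working model says that everyone survives to $\tau$. For the mean it is a shifted form of the transformation of \citet{KSV}, and for quantiles it leads to the estimating equation of \citet{PF}. Our contributions are the lower bounds and the analysis showing that this loss is optimal for every $G$. The quantile lower bound perturbs all scales of $\tau-t$ at once. The matching upper bound adapts the ellipsoid theorem of \citet[Chapter~4]{Tal}.

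Section~\ref{sec:prelim} contains the notation and assumptions, and Section~\ref{sec:method} describes the learning methods. The main results, with the proofs of the lower bounds, are in Section~\ref{sec:main}. Section~\ref{sec:summary} concludes. The upper bounds are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We follow the notation of GK and of \citet{SC}, hereafter SC08.

\subsection{Data Setup}
We rescale time so that $\tau=1$. The failure time $T$ is truncated at $1$, so that $T$ and the censoring time $C$ both lie in $[0,1]$. We observe $n$ independent copies of $(Z,U,\delta)$, where $Z$ is the covariate, $U=T\wedge C$ and $\delta=\indi{T\le C}$. Unless stated otherwise, $C$ is independent of $(Z,T)$. Let $P$ be the law of $(Z,T)$, and let $S$ and $G$ be the marginal survival functions of $T$ and $C$. It is convenient to measure time backwards from the end of the study:
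\[
X=1-T,\qquad g(u)=\Pr(C\ge 1-u),\quad 0\le u\le 1 .
\]
Thus $\Pr(\delta=1\mid Z,T)=g(X)$. The function $g$ is nondecreasing and right continuous, and $g(1)=1$. The positivity assumption (A1) of GK is $g(0)>0$. We make no assumption on $g$, and we set $1/0=\infty$.

We write $\ep$ for the empirical measure, and $\|\cdot\|_n$ and $\|\cdot\|_2$ for the norms of $L_2(\ep)$ and $L_2(P)$.

\subsection{Loss Functions}
The conditional mean and the conditional $\alpha$-quantile, $0<\alpha<1$, are Bayes decision functions for
\[
\LS(t,s)=(t-s)^2\qquad\text{and}\qquad L_\alpha(t,s)=(s-t)_+-\alpha(s-t).
\]
Put $\alpha_0=\alpha\wedge(1-\alpha)$. When the loss is $\LS$ we set $\alpha=1/2$. Let $f^*$ be a Bayes decision function with values in $[0,1]$. The excess risk of $f$ is
\[
\Ex(f)=E L(T,f(Z))-EL(T,f^*(Z)).
\]
We denote by $\clip{s}$ the point of $[0,1]$ nearest to $s$. Clipping does not increase either loss.

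\subsection{Kernels and Assumptions}\label{subsec:assumptions}
Let $H$ be a separable reproducing kernel Hilbert space (RKHS) of a bounded measurable kernel. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of its integral operator on $L_2(P_Z)$. Fix $p\in(0,1)$, $\beta\in(0,1]$, $\vartheta\in[0,1]$, and constants $V,a,c_1\ge1$. We denote by $\Pc(H)$ the set of all $P$ that satisfy:
\begin{enumerate}[(C1)]
\item $\|\clip f-f^*\|_2^2\le V\,\Ex(\clip f)^{\vartheta}$ for all $f\in H$.
\item $\mu_i\le a\, i^{-1/p}$ for all $i\ge1$.
\item $A_2(\lambda)\equiv\inf_{f\in H}\{\lambda\|f\|_H^2+\Ex(f)\}\le c_1\lambda^\beta$ for all $\lambda>0$.
\end{enumerate}
Condition (C1) is void for $\vartheta=0$. For $\LS$ it always holds with $\vartheta=1$, and \emph{we take $\vartheta=1$ for this loss}.

\begin{rem}
Up to the constants, and with $[0,1]$ as the clipping interval, these are assumptions (B2), (B3) and (B6) of GK. Their (B2) bounds the second moment of $L(T,\clip f)-L(T,f^*)$. For $L_\alpha$ this moment is at most $\|\clip f-f^*\|_2^2$. It is at least $\alpha^2(1-\alpha)^2\|\clip f-f^*\|_2^2$, as one sees by restricting to $T\le f^*$ where $\clip f>f^*$, and to $T\ge f^*$ elsewhere. Their (B3) asks that the expected entropy numbers of $H\to L_2(\ep)$ be $O(i^{-1/(2p)})$. This follows from (C2) by \citet[Theorem~15]{SHS} and SC08, Corollary~7.31. The converse follows by comparing volumes in the span of the first $i$ eigenfunctions and letting $n\to\infty$.
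\end{rem}

We state the results in terms of a target accuracy $r\in(0,1/4]$. Define
\[
\rho=\frac{\beta}{(2-p-\vartheta+\vartheta p)\beta+p},\qquad
R=r^{(1-1/\beta)/2},\qquad \sigma=r^{\vartheta/2},\qquad
v=\begin{cases}\sqrt r&\text{for }\LS,\\ r&\text{for }L_\alpha.\end{cases}
\]
The number $\rho$ is the second exponent in the learning rate of GK (their Section~5.4). We shall often use
\begin{equation}\label{eq:basic}
r^{-1/\rho}=r^{-2}R^{2p}\sigma^{2-2p},\qquad 2r\le\sqrt r\le\sigma\le1\le R .
\end{equation}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $p,\beta,\vartheta,\alpha,V,a,c_1$. In the theorems and their proofs these constants never depend on $G$, $r$ or $n$.

\section{Censored SVM without Positivity}\label{sec:method}

The censored SVM of GK minimizes
\begin{equation}\label{eq:GK}
\lambda\|f\|_H^2+\ep\,\frac{\delta\,L(U,f(Z))}{G(U-)}
\end{equation}
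over $H$, with $G$ possibly replaced by an estimator. When $G(1-)$ is small or zero, the usual remedy is to truncate the data at an earlier time. The next definition allows for this.

\begin{defn}
Fix $u\in[0,1]$, and put $T'=T\wedge(1-u)$, $U'=T'\wedge C$ and $\delta'=\indi{T'\le C}$. A \emph{complete-case method with horizon $1-u$} is a learning method that uses the data only through $(U_i',\delta_i',\delta_i'Z_i)$, $i\le n$.
\end{defn}

The method and its horizon may depend on $n$ and $G$. The SVM~\eqref{eq:GK}, applied to the truncated data with true or Kaplan--Meier weights, is a complete-case method. It remains one if the kernel and $\lambda$ are chosen by weighted cross-validation.

We now describe a method that uses all the covariates. Write
\[
L(t,s)=L(1,s)+\psi(t,s).
\]
The first term is known for every subject and needs no weight. The second is small when $t$ is near $1$, which is where the weights are large. We therefore put
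\[
w=\delta\,W(U,Z)\,\indi{1-U>2v},\qquad \ell(s)=L(1,s)+w\,\psi(U,s),
\]
with the weight function $W$ chosen in one of two ways.

\begin{example}\label{ex:known}
\textbf{Known censoring:} Here $C$ need only be independent of $T$ given $Z$. We take $W(t,z)=1/G(t-|z)$ and assume that $G((1-u)-|z)\ge g(u)$ for all $u$ and $z$.
\end{example}

\begin{example}\label{ex:KM}
\textbf{Kaplan--Meier weights:} Here $C$ is independent of $(Z,T)$, and a second, independent sample of size $n$ is available, for instance by splitting the data. Let $\hat S$ be its Kaplan--Meier estimator of $S$, and let $Y(t)$ be its number of subjects with $U\ge t$. We take $W(t)=n\hat S(t-)/Y(t)$ if $Y(t)>0$, and $W(t)=0$ otherwise. When $Y(t)>0$, this is the reciprocal of the Kaplan--Meier estimator of $G(t-)$.
\end{example}

Define $L^a(s)=\ell(s)$ for $\LS$, and $L^a(s)=\ell(\clip s)+(1+w)|s-\clip s|$ for $L_\alpha$. The \emph{anchored SVM decision function} is
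\begin{equation}\label{eq:anchored}
f_D=\argmin_{f\in H}\ \lambda\|f\|_H^2+\ep L^a(f(Z)),\qquad \lambda=r^{1/\beta}.
\end{equation}

\begin{lem}
The problem~\eqref{eq:anchored} is convex and has a unique solution.
\end{lem}
\begin{proof}
For $\LS$, the function $\ell(s)$ differs from $(\tilde T-s)^2$ by a term free of $s$, where $\tilde T=1-w(1-U)$. For $L_\alpha$, the function $L^a$ is continuous and piecewise linear, with successive slopes $-(1+w)$, $-\alpha$, $w-\alpha$ and $1+w$. In both cases the objective is continuous and strongly convex on $H$.
\end{proof}

\section{Theoretical Results}\label{sec:main}

Censoring will be shown to multiply the required sample size by the factor
\begin{equation}\label{eq:Gamma}
\Gamma(r)=\sup_{\sqrt r\le u\le1}\frac{u^2}{g(u)}\quad\text{for }\LS,
\qquad\qquad
\Gamma(r)=\frac1{\sigma^{2-2p}}\int_r^{\sigma}\frac{u^{1-2p}}{g(u)}\,du\quad\text{for }L_\alpha .
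\end{equation}
Put $N(r)=r^{-1/\rho}\,\Gamma(r)$. Section~\ref{subsec:lower} shows that $N(r)$ observations are necessary for an excess risk of order $r$, and Section~\ref{subsec:upper} that they suffice. Section~\ref{subsec:cc} treats complete-case methods, and Section~\ref{subsec:rates} derives the learning rates.

\subsection{Lower Bounds}\label{subsec:lower}

Let $H_0$ be the RKHS of the linear kernel $1+\langle z,z'\rangle$ on the unit ball of $\ell_2$. Each construction below uses finitely many coordinates, so it lies in some $\R^d$. In all the lower bounds we assume that $V$, $a$ and $c_1$ exceed a constant that depends only on $p$ and $\alpha$.

\begin{thm}\label{thm:lower}
Let $L$ be $\LS$ or $L_\alpha$. There is a constant $c>0$ such that the following holds for every $G$, every $r\in(0,1/4]$ and every $n\le N(r)$. For any learning method $\hat f$, even one that knows $G$, there is a $P\in\Pc(H_0)$ under which $\Ex(\hat f)\ge cr$ with probability at least $1/8$.
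\end{thm}

The proof uses three lemmas. The first is a form of Assouad's lemma \citep[see][Chapter~2]{Tsy}. We write $h^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$.

\begin{lem}\label{lem:assouad}
For $\omega\in\{-1,1\}^m$, let $Q_\omega$ be the law under $P_\omega$ of one observation, as seen by the learner. Assume that $h^2(Q_\omega,Q_{\omega'})\le1/(4n)$ whenever $\omega$ and $\omega'$ differ in one coordinate. Assume also that each function $f$ determines signs $\omega_i(f)$ such that, under every $P_\omega$,
\[
\Ex(f)\ge\sum_i b_i\indi{\omega_i(f)\ne\omega_i},\qquad b_i\ge0 .
\]
Then for any method there is an $\omega$ under which $\Ex(\hat f)\ge\frac18\sum_ib_i$ with probability at least $1/8$.
\end{lem}
\begin{proof}
Neighboring $n$-fold products are at total variation distance at most $(nh^2)^{1/2}\le1/2$. Under the uniform prior, each sign is therefore wrong with probability at least $1/4$. With $b=\sum b_i$, the displayed sum lies in $[0,b]$ and has mean at least $b/4$. Hence it is at least $b/8$ with probability at least $1/8$.
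\end{proof}

\begin{lem}\label{lem:embed}
Consider finitely many indices $i$, with numbers $\pi_i>0$ that sum to one and \emph{depths} $\Delta_i\in(0,1]$. Assume that distinct depths differ by a factor of at least $2$, and that at most $4(R/\Delta)^{2p}$ indices have depth $\Delta$. Let $(e_i)$ be the standard basis of $\ell_2$, and put
\[
z_i=\min\{1,\Delta_i/(R\sqrt{\pi_i})\}\,e_i .
\]
Suppose that $P_Z$ is concentrated on these points, with $P_Z(z_i)\le2\pi_i$. Suppose also that some constant $s_0\in[0,1]$ satisfies $\Ex(s_0)\le r$ and $|f^*(z_i)-s_0|\le\Delta_i$ for all $i$. Then (C2) and (C3) hold for $H_0$, with constants that depend only on $p$.
\end{lem}
\begin{proof}
The integral operator of $\langle z,z'\rangle$ is diagonal, with entries $P_Z(z_i)\|z_i\|^2\le2\Delta_i^2/R^2$. Summing a geometric series, the number of entries above $y$ is $\lesssim y^{-p}$. The constant part of the kernel adds an operator of rank one and norm one. This gives (C2).

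The function $s_0+\sum_i(f^*(z_i)-s_0)\langle z,e_i\rangle/\|z_i\|$ agrees with $f^*$ at every $z_i$. Its squared norm is at most
\[
1+\sum_i(\Delta_i^2+R^2\pi_i)\le1+4R^{2p}\sum_\Delta\Delta^{2-2p}+R^2\lesssim R^2 .
\]
Using this function, the constant $s_0$, and the zero function, we get $A_2(\lambda)\lesssim\min\{\lambda R^2,\lambda+r,1\}$. The three terms are at most $2\lambda^\beta$ for $\lambda\le r^{1/\beta}$, for $r^{1/\beta}\le\lambda\le1$, and for $\lambda\ge1$, respectively.
\end{proof}

\begin{lem}\label{lem:shape}
Assume that for each $z$ there is an interval $I\subset[0,1]$, of length $\Delta\in[r,\sigma]$, with $f^*(z)$ as an endpoint. Assume that the slope of $s\mapsto E[L_\alpha(T,s)\mid Z=z]$ has absolute value $\asymp r/\Delta$ on $I$, and $\gtrsim1$ outside $I$. Then (C1) holds.
\end{lem}
\begin{proof}
For $s\in[0,1]$, let $d=|s-f^*(z)|$ and let $e$ be the conditional excess risk. If $d\le2\Delta$, then $e\gtrsim rd/\Delta$, and since $\Delta^2\le r^\vartheta$,
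\[
d^2\le4r^\vartheta\big(d/(2\Delta)\big)^{\vartheta}\lesssim e^\vartheta .
\]
If $d>2\Delta$, then $\dist(s,I)\ge d/2$, so $e\gtrsim d$ and $d^2\le d^\vartheta\lesssim e^\vartheta$. Integrate over $z$ and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{A degenerate pair.} Let $Z\equiv0$, and let $T\equiv1-v$ or $T\equiv1$. Both distributions belong to $\Pc(H_0)$, and every function has excess risk $\gtrsim r$ under at least one of them. If $g(v)=0$, the data have the same law under both, and the theorem follows. We therefore assume that $g(v)>0$.

\emph{The basic perturbation.} Put $c_0=\alpha_0/8$. Take points $z_i$ as in Lemma~\ref{lem:embed}, with $P_Z(z_i)=\pi_i$. Under $P_\omega$, given $Z=z_i$, let
\[
T=1-u_i\ \text{ with probability }\alpha+\omega_i\zeta_i,\qquad T=1\ \text{ otherwise},
\]
where $0<\zeta_i\le c_0$. If $C<1-u_i$, the observation is $(z_i,C,0)$ for both values of $T$. The opposite event has probability $g(u_i)$. Revealing $C$ cannot decrease the Hellinger distance, and $(\sqrt{x+\zeta}-\sqrt{x-\zeta})^2\le2\zeta^2/x$. Hence changing $\omega_i$ gives
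\begin{equation}\label{eq:hell}
h^2\le4\pi_i\,g(u_i)\,\zeta_i^2/\alpha_0 .
\end{equation}

\emph{The mean.} Choose $u\in[\sqrt r,1]$ with $u^2/g(u)\ge\Gamma(r)/2$. Take $m=\lceil(R/\sigma)^{2p}\rceil=\lceil r^{-p/\beta}\rceil$ indices of depth $\sigma=\sqrt r$, with $\pi_i=1/m$, $u_i=u$ and $\zeta_i=c_0\sqrt r/u$. Then
\[
f^*(z_i)=s_0-\omega_ic_0\sqrt r,\qquad s_0=1-u/2,
\]
so $P_\omega\in\Pc(H_0)$ by Lemma~\ref{lem:embed}. Since $N(r)=r^{-1-p/\beta}\Gamma(r)$, the bound~\eqref{eq:hell} gives $h^2\le8c_0^2/(\alpha_0N(r))\le1/(4n)$. A value $f(z_i)$ on the wrong side of $s_0$ contributes at least $b_i=c_0^2r\pi_i$ to the excess risk. Lemma~\ref{lem:assouad} now applies.

\emph{Quantiles.} Use all the depths $\Delta=2^jr<\sigma$, $j\ge0$, with $\lceil(R/\Delta)^{2p}\rceil$ indices of depth $\Delta$. Put
\[
u_i=\Delta_i,\qquad\zeta_i=\frac{c_0r}{\Delta_i},\qquad
\pi_i=\frac{\Delta_i^2}{\Lambda\, g(\Delta_i)},\qquad\text{where}\quad\Lambda=\sum_i\frac{\Delta_i^2}{g(\Delta_i)} .
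\]
Since $g$ is nondecreasing, the part of the integral in~\eqref{eq:Gamma} over $[\Delta,2\Delta\wedge\sigma]$ is at most $2\Delta^{2-2p}/g(\Delta)$. By~\eqref{eq:basic}, it follows that $\Lambda\ge r^2N(r)/2\ge r^2n/2$. Thus~\eqref{eq:hell} gives $h^2\le4c_0^2r^2/(\alpha_0\Lambda)\le1/(4n)$.

The conditional risk at $z_i$ has slope $\omega_i\zeta_i$ on $I_i=[1-\Delta_i,1]$. Its slope is $-\alpha$ to the left of $I_i$ and $1-\alpha$ to the right. So $f^*(z_i)$ is the left endpoint of $I_i$ if $\omega_i=1$, and the right endpoint otherwise. Lemma~\ref{lem:shape} gives (C1). Since $\Ex(1)\le c_0r$, Lemma~\ref{lem:embed} with $s_0=1$ gives (C2) and (C3). A value $f(z_i)$ on the wrong side of the midpoint of $I_i$ contributes at least $b_i=\pi_i\zeta_i\Delta_i/2=c_0r\pi_i/2$. Lemma~\ref{lem:assouad} completes the proof.
\end{proof}

\subsection{Finite Sample Bounds}\label{subsec:upper}

\begin{thm}\label{thm:upper}
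Let $L$ be $\LS$ or $L_\alpha$, and let $W$ be as in Example~\ref{ex:known} or Example~\ref{ex:KM}. For each $\eta>0$ there is a constant $c_\eta$ such that the following holds for every $H$, every $P\in\Pc(H)$, every $G$, every $r\in(0,1/4]$ and every $n\ge N(r)$. With probability at least $1-e^{-\eta}$,
\[
\lambda\|f_D\|_H^2+\Ex(\clip f_D)\le c_\eta\,r .
\]
\end{thm}
The proof is given in Appendix~\ref{app:upper}. With Kaplan--Meier weights, the anchored SVM needs $r$ and $\beta$ but not $G$. A single method therefore reaches accuracy $c_\eta r$ under every censoring distribution for which some method can guarantee accuracy $cr$.

\begin{rem}\label{rem:general}
The proof also covers any loss that can be clipped to $[0,1]$ and is $1$-Lipschitz in each argument on $[0,1]^2$. One takes $v=r$, $L^a(s)=\ell(\clip s)$, any minimizer in~\eqref{eq:anchored}, and the quantile version of $\Gamma$. The program need not be convex in this case. The quantile loss is thus the hardest loss of this kind, for every $G$.
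\end{rem}

\subsection{Complete-Case Methods}\label{subsec:cc}

For complete-case methods, the factor $\Gamma(r)$ is replaced by $1/g(v)$.

\begin{thm}\label{thm:cc}
Let $L$ be $\LS$ or $L_\alpha$. There are constants $c>0$ and $c_\eta$ such that the following holds for every $G$ and every $r\in(0,1/4]$.
\begin{enumerate}[(a)]
\item Let $\hat f$ be a complete-case method with horizon $1-u$, and let $n\le r^{-1/\rho}/g(u\wedge v)$. Then there is a $P\in\Pc(H_0)$ under which $\Ex(\hat f)\ge cr$ with probability at least $1/8$. In particular, if $n\le r^{-1/\rho}/g(v)$, this holds whatever the horizon.
\item Let $n\ge r^{-1/\rho}/g(v)$ and $P\in\Pc(H)$. Then the clipped SVM~\eqref{eq:GK}, with true weights, horizon $1-v$ and $\lambda=r^{1/\beta}$, has excess risk at most $c_\eta r$ with probability at least $1-e^{-\eta}$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (b) is proved in Appendix~\ref{app:additional}. For (a), suppose first that $u\ge v$. The two members of the degenerate pair in the proof of Theorem~\ref{thm:lower} then give the same truncated data, and the claim follows.

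Now let $u<v$. Put $m=\lceil(R/\sigma)^{2p}\rceil$, $\pi=1/(2m)$ and $\zeta=c_0r/\sigma$, with $c_0=\alpha_0/8$. Take $2m$ points of depth $\sigma$ and weight $\pi$ as in Lemma~\ref{lem:embed}, and arrange them in pairs $(z_i,z_i')$. Give $z_i$ the sign $\omega_i$ and $z_i'$ the sign $-\omega_i$. At a point $z$ with sign $\eps$, let $P_\omega$ assign the masses
\[
\pi\alpha,\qquad\pi\,\frac{1-\alpha}2,\qquad\pi\Big(\frac{1-\alpha}2+\eps\zeta\Big)
\]
to $(z,0)$, $(z,\sigma/2)$ and $(z,1)$, respectively.

The learner sees a function of $(T,C,\delta'Z)$. The law of $(T,C)$ does not depend on $\omega$. The law of $Z$ given $T$ depends on $\omega$ only when $T=1$, and in that case $Z$ is seen with probability $g(u)$. By~\eqref{eq:basic}, changing one sign therefore gives
\[
h^2\le\frac{8\pi g(u)\zeta^2}{1-\alpha}\le\frac{4c_0^2}{\alpha_0}\,g(u)\,r^{1/\rho}\le\frac1{4n}.
\]

For $L_\alpha$, the conditional risk has slope $-\eps\alpha\zeta/(1+\eps\zeta)$ on $I=[0,\sigma/2]$. Its slope is $-\alpha$ to the left of $I$ and at least $(1-\alpha)/4$ to the right. Hence $f^*(z)=\sigma/2$ if $\eps=1$, and $f^*(z)=0$ otherwise. Lemmas~\ref{lem:embed} and~\ref{lem:shape}, with $s_0=0$, show that $P_\omega\in\Pc(H_0)$. A value $f(z_i)$ on the wrong side of $\sigma/4$ contributes $\gtrsim\pi r$ to the excess risk.

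For $\LS$, put $s_0=1/4+\sigma/8$. Then
\[
f^*(z)-s_0=\frac{\eps\zeta(1-s_0)}{1+\eps\zeta}.
\]
This has sign $\eps$ and absolute value between $\zeta/2$ and $2\zeta$, where $\zeta=c_0\sqrt r$. Lemma~\ref{lem:embed} shows that $P_\omega\in\Pc(H_0)$, and a value on the wrong side of $s_0$ contributes $\gtrsim\pi r$. In both cases Lemma~\ref{lem:assouad} gives the result.
\end{proof}

\begin{rem}
The lower bounds are not peculiar to the linear kernel. Let $H$ be the Sobolev space of integer order $k>d/2$ on $[0,1]^d$. It satisfies (C2) with $p=d/(2k)$ for every $P_Z$, by the entropy bound of \citet{BS}. A construction with a single depth $\Delta$ can be placed on a regular grid of $m\lesssim(R/\Delta)^{2p}$ points, since disjoint smooth bumps of height at most $\Delta$ then have total norm $\lesssim\Delta m^{k/d}\lesssim R$. Thus Theorem~\ref{thm:cc}(a), and Theorem~\ref{thm:lower} for the mean, hold for this $H$, with constants that also depend on $d$. For quantiles, keeping only the best depth gives Theorem~\ref{thm:lower} with $N(r)$ divided by a multiple of $\log(1/r)$.
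\end{rem}

\subsection{Learning Rates}\label{subsec:rates}

We call a rate $\eps_n$ \emph{attainable} if, for each $H$, some method satisfies
\[
\sup_{P\in\Pc(H)}\Pr\big(\Ex(\hat f)>c_\eta\eps_n\big)\le e^{-\eta}\qquad\text{for all $n$ and $\eta$},
\]
where $c_\eta$ may now depend on $G$. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, the best attainable rate is
\[
r_n=\inf\{r\in(0,1/4]:N(r)\le n\},
\]
with $r_n=1/4$ if the set is empty. Without censoring, $\Gamma\asymp1$ and $r_n\asymp n^{-\rho}$.

\begin{cor}\label{cor:iff}
The uncensored rate $n^{-\rho}$ is attainable
\begin{enumerate}[(a)]
\item for the mean, if and only if $\inf_{t<1}G(t)/(1-t)^2>0$;
\item for quantiles with $\vartheta=0$, if and only if $\int_0^1(1-t)^{1-2p}\,dt/G(t)<\infty$;
\item for quantiles with $\vartheta>0$, if and only if $G(1-)>0$;
\item by complete-case methods, for either loss, if and only if $G(1-)>0$.
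\end{enumerate}
\end{cor}

We give two examples before the proof.

\begin{example}
\textbf{Polynomial tails:} Let $g(u)=u^\gamma$ with $\gamma>0$. Evaluating~\eqref{eq:Gamma} and $1/g(v)$ shows that the optimal rate is $n^{-1/(1/\rho+\chi)}$, with $\chi$ as follows:
\[
\begin{array}{l|c|c}
&\text{all methods}&\text{complete-case methods}\\\hline
\text{mean}&(\gamma/2-1)_+&\gamma/2\\
\text{quantiles}&\max\{\vartheta\gamma/2,\ \gamma-(2-\vartheta)(1-p)\}&\gamma
\end{array}
\]
The one exception is the lower left entry at $\gamma=2(1-p)$, where $n$ must be replaced by $n/\log n$. For every $\gamma>0$, the complete-case rate is slower by a power of $n$.
\end{example}

\begin{example}
\textbf{Uniform censoring:} Let $\gamma=1$ and $\beta=1$. For the median with $\vartheta=0$, the optimal rate is
\[
n^{-1/2}\ \text{ if }p<\tfrac12,\qquad (\log n/n)^{1/2}\ \text{ if }p=\tfrac12,\qquad n^{-1/(1+2p)}\ \text{ if }p>\tfrac12 .
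\]
The complete-case rate is $n^{-1/3}$. For the mean, the optimal rate is $n^{-1/(1+p)}$ and the complete-case rate is $n^{-2/(3+2p)}$.
\end{example}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
If $\Gamma\le\Gamma_0$, apply Theorem~\ref{thm:upper} with $r=(n/\Gamma_0)^{-\rho}$ for large $n$. If $\Gamma$ is unbounded near zero, there are $r_k\to0$ and integers $n_k\le N(r_k)$ with $r_kn_k^\rho\to\infty$. Theorem~\ref{thm:lower} then excludes the rate $n^{-\rho}$. Parts (a) and (b) now follow from~\eqref{eq:Gamma}. For (c), note that $1/g(\sigma)\lesssim\Gamma(r)\lesssim1/g(0)$, and that $g(\sigma)\to g(0)=G(1-)$ as $r\to0$. Part (d) follows in the same way from Theorem~\ref{thm:cc}.
\end{proof}

\section{Concluding Remarks}\label{sec:summary}

We found the minimax learning rates for the truncated mean and for quantiles under every independent censoring distribution. The positivity assumption of GK cannot be weakened for their weighted SVM, or for quantiles under a variance bound, without losing the rate. In the other two cases it can be replaced by an explicit weaker condition, which is also necessary. Obtaining this gain requires the covariates of the censored subjects.

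Some questions remain. First, our upper bounds are at a fixed confidence level, and we have not optimized the dependence of $c_\eta$ on $\eta$. This is why the first exponent in the rate of GK, which comes from Bernstein's inequality, does not appear here. Second, we did not study a data-driven choice of $r$ and $\lambda$, or Kaplan--Meier weights computed from the training sample. Third, the integral condition is exact for the worst kernel allowed by (C2), and for Sobolev kernels our quantile bounds can differ by a logarithmic factor. Finally, covariate-dependent censoring is covered only when its distribution is known.

\appendix
\section{Proofs}

In this appendix $\lambda=r^{1/\beta}$, so that $\lambda R^2=r$, and implied constants may also depend on $\eta$. A bound holds \emph{with high probability} if its probability can be made at least $1-e^{-\eta}/4$ by enlarging the constant. No proof intersects more than four such events. For $M\ge1$ put
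\[
\F_M=\{f\in H:\|f\|_H\le MR,\ \|\clip f-f^*\|_2\le M\sigma\}.
\]
Let $u_k=R\,2^{-k/(2p)}$, so that $2^{k/2}u_k=R^pu_k^{1-p}$. Let $k_0$ be the least $k\ge0$ with $u_k\le\sigma$.

\subsection{Auxiliary Results}

Let $\eps_1,\dots,\eps_n$ be independent random signs. We use the symmetrization and contraction inequalities \citep[Lemma~6.3 and Theorem~4.12]{LT}. We also use the generic chaining bound \citep[Chapter~2]{Tal} in the following form. If $\mathcal A\subset\R^n$, and the finite sets $\mathcal A_k\subset\R^n$ satisfy $\log|\mathcal A_k|\lesssim2^k$, then
\begin{equation}\label{eq:chain}
E\sup_{y\in\mathcal A}\Big|\frac1n\sum_i\eps_iy_i\Big|\lesssim\frac1{\sqrt n}\sup_{y\in\mathcal A}\Big\{\|y\|_n+\sum_{k\ge0}2^{k/2}\min_{y'\in\mathcal A_k}\|y-y'\|_n\Big\}.
\end{equation}

In the next two lemmas, $w\ge0$ is any function of one observation with $E[w\mid Z]\lesssim1$. We write $\|f\|_w^2=\ep\,wf(Z)^2$. The first lemma is a version of Talagrand's ellipsoid theorem for this random norm. Its point is that the numbers $t_k$ are square summable, and not merely bounded.

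\begin{lem}\label{lem:nets}
Assume (C2). There are random variables $A_k\ge0$ with $EA_k^2\lesssim1$, and data-dependent finite sets $F_k\subset H$ with $\log|F_k|\lesssim2^k$, with the following property. For every $f$ with $\|f\|_H\le1$ there are numbers $t_k\ge0$ such that
\[
\min_{f'\in F_k}\|f-f'\|_w\le2^{-k/(2p)}A_kt_k\quad(k\ge0),\qquad\sum_kt_k^2\lesssim1 .
\]
\end{lem}
\begin{proof}
Let $\hat\mu_1\ge\hat\mu_2\ge\cdots$ be the eigenvalues of the quadratic form $\|\cdot\|_w^2$ on $H$. The sum $\sum_{i>j}\hat\mu_i$ is at most the trace of this form on the orthogonal complement of the first $j$ population eigenvectors. Hence $E\sum_{i>j}\hat\mu_i\lesssim\sum_{i>j}\mu_i\lesssim(j+1)^{1-1/p}$. By monotonicity of the eigenvalues,
\begin{equation}\label{eq:eig}
E\hat\mu_i\lesssim i^{-1/p}.
\end{equation}
Let $H_l$ be the span of the eigenvectors with $2^l\le i<2^{l+1}$ and $\hat\mu_i>0$, and let $f_l$ be the projection of $f$ on $H_l$. The remaining component of $f$ has zero $w$-norm. Put
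\[
A_k^2=\sum_{l\ge0}2^{-|k-l|/4}\,2^{l/p}\hat\mu_{2^l},\qquad
\|f\|_{(k)}^2=\sum_{l\ge0}2^{-|k-l|/4}\|f_l\|_H^2,\qquad b_k=2^{-k/(2p)}A_k .
\]
Then $EA_k^2\lesssim1$, $\|f\|_{(k)}\le\|f\|_H$, and $\sum_k\|f\|_{(k)}^2\lesssim\|f\|_H^2$.

Suppose that $\|f\|_{(k)}\le1$. Then $\|f_l\|_w\le b_k2^{|k-l|/4+(k-l)/(2p)}$. Since $p<1$, this gives $\sum_{l>k}\|f_l\|_w\lesssim b_k$. For $l\le k$, the component $f_l$ lies in a ball of radius $2^{(k-l)/p}b_k$ and dimension at most $2^l$. This ball has a $2^{l-k}b_k$-net of log-cardinality $\lesssim2^l(k-l+1)$. Adding these nets over $l\le k$ gives a set $F_k'$ with $\log|F_k'|\lesssim2^k$, within distance $\lesssim b_k$ of every such $f$.

Finally, let $F_k=\bigcup_{j=0}^k2^{-j}F_k'$. By scaling, any $f$ with $\|f\|_H\le1$ is within distance $\lesssim b_k(\|f\|_{(k)}+2^{-k})$ of $F_k$.
\end{proof}

The next two lemmas follow the localization and peeling arguments of SC08, Chapter~7.

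\begin{lem}\label{lem:local}
Assume (C2). Assume also that $w\lesssim1/\kappa$ and $n\kappa\gtrsim r^{-1/\rho}$ for some $\kappa>0$. Let $\phi(s)$ be a function of $s\in[0,1]$ and of the observation, $2$-Lipschitz in $s$, with $\phi(f^*(Z))=0$. Then for all $M\ge1$,
\[
E\sup_{f\in\F_M}\big|(\ep-E)\,w\,\phi(\clip f(Z))\big|\lesssim Mr .
\]
\end{lem}
\begin{proof}
Put $\Psi=E\sup_{\F_M}|\ep\,\eps w(\clip f-f^*)|$, which is finite, and $\hat\sigma=\sup_{\F_M}\|\clip f-f^*\|_w$. By symmetrization and contraction, the quantity to be bounded is $\lesssim\Psi$, and $E\hat\sigma^2\lesssim M^2\sigma^2+\Psi$.

Apply~\eqref{eq:chain}, given the data, to the vectors $w(\clip f-f^*)$. Take $\mathcal A_k=\{0\}$ for $k<k_0$, and the image of $MR\,F_k$ for $k\ge k_0$. Since $w^2\lesssim w/\kappa$ and $2^{k_0/2}\lesssim(R/\sigma)^p$, we obtain
\[
\Psi\lesssim\frac{(R/\sigma)^pE\hat\sigma+MR^p\sigma^{1-p}}{\sqrt{n\kappa}}\lesssim\frac r\sigma\,E\hat\sigma+Mr\lesssim\frac r\sigma\sqrt\Psi+Mr,
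\]
where the second step uses~\eqref{eq:basic}. Hence $\Psi\lesssim r^2/\sigma^2+Mr\lesssim Mr$.
\end{proof}

\begin{lem}\label{lem:peel}
Assume (C1), and put $\mathcal J(f)=\lambda\|f\|_H^2+\Ex(\clip f)$. Let $\hat\Ex$ be a random functional on $H$ such that
\begin{equation}\label{eq:unif}
E\sup_{f\in\F_M}|\hat\Ex(f)-\Ex(\clip f)|\lesssim Mr\qquad\text{for all }M\ge1 .
\end{equation}
\begin{enumerate}[(a)]
\item With high probability, $|\hat\Ex(f)-\Ex(\clip f)|\le\frac12\mathcal J(f)+c_\eta r$ for all $f\in H$.
\item Suppose that $\hat f$ minimizes $\lambda\|f\|_H^2+\hat\Ex(f)+\ep q_f$, where $q_f\ge0$. If $\mathcal J(f_0)+Eq_{f_0}\lesssim r$ for some fixed $f_0\in H$, then $\mathcal J(\hat f)\lesssim r$ with high probability.
\end{enumerate}
\end{lem}
\begin{proof}
By Markov's inequality and a union bound, with high probability the supremum in~\eqref{eq:unif} is $\lesssim M^{3/2}r$ for all $M=1,2,4,\dots$. By (C1), each $f$ lies in $\F_M$ for one such $M$ with $M^2\lesssim1+\mathcal J(f)/r$. Young's inequality gives (a). On the event in (a), comparing $\hat f$ with $f_0$ gives
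\[
\tfrac12\mathcal J(\hat f)\le\tfrac32\mathcal J(f_0)+\ep q_{f_0}+2c_\eta r .
\]
Markov's inequality for $\ep q_{f_0}$ gives (b).
\end{proof}

The last lemma controls the weights. Put $\theta=1/(2-p)\in(\frac12,1)$, $S_T=S(T-)$, and $\varrho=W(T,Z)\,G(T-|Z)$.

\begin{lem}\label{lem:KM}
Let $W$ be as in Example~\ref{ex:known} or Example~\ref{ex:KM}. With high probability over the second sample, for $P$-almost all $(Z,T)$ with $g(X)>0$,
\begin{equation}\label{eq:W}
\varrho\lesssim1,\qquad|\varrho-1|\lesssim v\Big\{1+\big(nv^2S_T\,g(X)\big)^{-\theta}\Big\}.
\end{equation}
\end{lem}
The proof is in Appendix~\ref{app:additional}.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We condition on a second sample for which~\eqref{eq:W} holds. Since $N(r)<\infty$, we have $g(x)>0$ for $x\ge2v$. Whenever $w>0$ we have $U=T$ and $X>2v$. Moreover,
\begin{equation}\label{eq:wprop}
w\lesssim1/g(X),\qquad E[w\mid Z,T]=\varrho\,\indi{X>2v}\lesssim1 .
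\end{equation}
Since $\Pr(S_T\le y)\le y$, every nonincreasing $\varphi\ge0$ satisfies
\begin{equation}\label{eq:super}
E\varphi(S_T)\le\int_0^1\varphi(y)\,dy .
\end{equation}
By (C3) we may fix $f_0\in H$ with $\lambda\|f_0\|_H^2+\Ex(f_0)\lesssim r$.

\begin{proof}[Proof for quantiles]
Let $J=\int_r^\sigma u^{1-2p}\,du/g(u)$. By~\eqref{eq:basic}, the condition $n\ge N(r)$ reads $R^{2p}J\le nr^2$. Restricting the integral to $[u/2,u]$ gives
\begin{equation}\label{eq:single}
u^{2-2p}/g(u)\lesssim J\le nr^2R^{-2p},\qquad2r\le u\le\sigma .
\end{equation}
In particular, $ng(\sigma)\gtrsim r^{-1/\rho}$.

The loss is $1$-Lipschitz in each argument. Hence $\phi_f=\psi(T,\clip f(Z))-\psi(T,f^*(Z))$ satisfies
\begin{equation}\label{eq:incr}
|\phi_f|\le2\min\{X,|\clip f-f^*|\},\qquad|\phi_f-\phi_{f'}|\le2\min\{X,|f-f'|\}.
\end{equation}
We shall verify~\eqref{eq:unif} for $\hat\Ex(f)=\ep\{\ell(\clip f)-\ell(f^*)\}$, using the decomposition
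\begin{equation}\label{eq:three}
\ell(\clip f)-\ell(f^*)=\{L(1,\clip f)-L(1,f^*)\}+w\indi{X>\sigma}\phi_f+w\indi{X\le\sigma}\phi_f .
\end{equation}

\emph{Step 1: the first two terms.} Apply Lemma~\ref{lem:local} with weight $1$ and $\kappa=1$, and then with weight $w\indi{X>\sigma}$ and $\kappa=g(\sigma)$. For both terms, the centered empirical process has expected supremum $\lesssim Mr$ over $\F_M$.

\emph{Step 2: the late failures.} Let $h_f$ be the third term of~\eqref{eq:three}. Put $\tilde g(u)=g(u\vee2r)$, and for $l\ge k_0$ define
\[
\nu_l=\ep\,w\indi{u_l<X\le u_{l-1}},\qquad B_l=u_l\big(\nu_l/\tilde g(u_l)\big)^{1/2}.
\]
The intervals $(u_l,u_{l-1}]$ cover $(0,\sigma]$, and $E\sum_l\nu_l\lesssim1$. On $\{X>u_l\}$ we have $w^2\lesssim w/\tilde g(u_l)$. Hence~\eqref{eq:incr} gives, for $k\ge k_0$,
\[
\|h_f\|_n\lesssim\sum_{l\ge k_0}B_l,\qquad
\|h_f-h_{f'}\|_n\lesssim\frac{\|f-f'\|_w}{\tilde g(u_k)^{1/2}}+\sum_{l>k}B_l .
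\]
Apply~\eqref{eq:chain} with $\mathcal A_k=\{0\}$ for $k<k_0$, and $\mathcal A_k=\{h_{f'}:f'\in MR\,F_k\}$ otherwise. Put $d_k^2=2^ku_k^2/\tilde g(u_k)$. By Lemma~\ref{lem:nets}, for $\|f\|_H\le MR$ the expression in braces in~\eqref{eq:chain} is
\[
\lesssim\sum_{k\ge k_0}d_k\big(\sqrt{\nu_k}+MA_kt_k\big)
\lesssim\Big(\sum_{k\ge k_0}d_k^2\Big)^{1/2}\Big(\sum_{k\ge k_0}\nu_k\Big)^{1/2}+M\Big(\sum_{k\ge k_0}d_k^2A_k^2\Big)^{1/2}.
\]
The right side is free of $f$, and its expectation is $\lesssim M(\sum_{k\ge k_0}d_k^2)^{1/2}$. Since $\tilde g$ is nondecreasing,
\[
\sum_{k\ge k_0}d_k^2=R^{2p}\sum_{k\ge k_0}\frac{u_k^{2-2p}}{\tilde g(u_k)}\lesssim R^{2p}\int_0^\sigma\frac{u^{1-2p}}{\tilde g(u)}\,du\lesssim R^{2p}J\le nr^2 .
\]
Here the integral over $[0,2r]$ was bounded by~\eqref{eq:single}. Symmetrization now gives $E\sup_{\F_M}|(\ep-E)h_f|\lesssim Mr$.

\emph{Step 3: the bias.} Let $f\in\F_M$ and $D=|\clip f(Z)-f^*(Z)|\le1$. By~\eqref{eq:wprop} and~\eqref{eq:incr},
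\[
|E\hat\Ex(f)-\Ex(\clip f)|\le4r+2E\big[|\varrho-1|\,(X\wedge D);\ X>2r\big].
\]
Put $\xi=2\theta(1-p)=2-2\theta\in(0,1)$. For $X>2r$, use~\eqref{eq:single} at $u=X\wedge\sigma$ in~\eqref{eq:W}. This gives $|\varrho-1|\lesssim r(X\wedge\sigma)^{-\xi}S_T^{-\theta}$, and so
\[
|\varrho-1|\,(X\wedge D)\lesssim r\,S_T^{-\theta}\,(1+\sigma^{-\xi}D).
\]
By~\eqref{eq:super}, $ES_T^{-\theta}\lesssim1$ and
\[
E[S_T^{-\theta}D]\le E[S_T^{-\theta};S_T\le\sigma^2]+\|D\|_2\big\{E(S_T\vee\sigma^2)^{-2\theta}\big\}^{1/2}
\lesssim\sigma^{2-2\theta}+M\sigma\cdot\sigma^{1-2\theta}\lesssim M\sigma^\xi .
\]
The bias is therefore $\lesssim Mr$, and~\eqref{eq:unif} follows.

\emph{Step 4: conclusion.} Let $q_f=(1+w)|f-\clip f|$. We have $\alpha_0E|f_0-\clip f_0|\le\Ex(f_0)-\Ex(\clip f_0)\lesssim r$, so $Eq_{f_0}\lesssim r$ by~\eqref{eq:wprop}. Lemma~\ref{lem:peel}(b) gives the theorem. For the losses of Remark~\ref{rem:general}, take $q_f=0$.
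\end{proof}

\begin{proof}[Proof for the mean]
Here $f_D$ is the kernel ridge regression fit to $\tilde T=1-wX$, and $n\ge r^{-1-p/\beta}\Gamma(r)$. Let $\tilde f(z)=E[\tilde T\mid Z=z]$. By~\eqref{eq:wprop},
\[
\operatorname{Var}(\tilde T\mid Z)\le E[w^2X^2\mid Z]\lesssim\Gamma(r).
\]
For $X>2\sqrt r$ we have $nrg(X)\ge r^{-p}X^2$. Since $X^{1-2\theta}\le r^{1/2-\theta}$ and $1-\theta(1-p)=\theta$, the bounds~\eqref{eq:W} give
\[
X|\varrho-1|\lesssim\sqrt r+\min\{1,(r/S_T)^\theta\}.
\]
By Jensen's inequality and~\eqref{eq:super}, and because $2\theta>1$,
\[
\|\tilde f-f^*\|_2^2\le4r+E[X^2(\varrho-1)^2;\ X>2\sqrt r]\lesssim r .
\]

The fit is linear in the responses. Write $f_D=f_1+f_2$, where $f_1$ is the fit to $\tilde f(Z_i)$ and $f_2$ is the fit to the errors $\mathbf e_i=\tilde T_i-\tilde f(Z_i)$. By the definition of $f_1$,
\[
E\{\lambda\|f_1\|_H^2+\|f_1-\tilde f\|_n^2\}\le\lambda\|f_0\|_H^2+\|f_0-\tilde f\|_2^2\lesssim r .
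\]
Let $\mathbf K$ be the kernel matrix divided by $n$. The normal equations give
\[
\lambda\|f_2\|_H^2+\|f_2\|_n^2=n^{-1}\mathbf e^\top\mathbf K(\mathbf K+\lambda I)^{-1}\mathbf e .
\]
Given the covariates, the errors are independent and centered. Using~\eqref{eq:eig} with weight $1$, the expectation of the last display is
\[
\lesssim\frac{\Gamma(r)}n\sum_i\min\{1,i^{-1/p}/\lambda\}\lesssim\frac{\Gamma(r)}{n\lambda^p}\le r .
\]
Put $\hat\Ex(f)=\|\clip f-f^*\|_n^2$. These bounds and Markov's inequality show that $\lambda\|f_D\|_H^2+\hat\Ex(f_D)\lesssim r$ with high probability. Since $\Gamma(r)\ge1$, Lemma~\ref{lem:local} applies with weight $1$, $\kappa=1$ and $\phi(s)=(s-f^*)^2$, and gives~\eqref{eq:unif}. Lemma~\ref{lem:peel}(a) then yields $\mathcal J(f_D)\lesssim r$.
\end{proof}

\subsection{Additional Proofs}\label{app:additional}

\begin{proof}[Proof of Theorem~\ref{thm:cc}(b)]
The weight $w=\delta'/G(U'-)$ satisfies $w\le1/g(v)$ and $E[w\mid Z,T]=1$. Put
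\[
\hat\Ex(f)=\ep\,w\{L(U',\clip f)-L(U',f^*)\},\qquad q_f=w\{L(U',f)-L(U',\clip f)\}\ge0 .
\]
We have $|T-T'|\le v$. So on $\F_M$, the bias $|E\hat\Ex(f)-\Ex(\clip f)|$ is at most $2v=2r$ for $L_\alpha$, and at most $2vM\sigma=2Mr$ for $\LS$. Together with Lemma~\ref{lem:local} for $\kappa=g(v)$, this gives~\eqref{eq:unif}.

Take $f_0$ as in Appendix~\ref{app:upper}. For $L_\alpha$, we have $Eq_{f_0}\le E|f_0-\clip f_0|\lesssim r$. For $\LS$, we have $Eq_{f_0}\le\|f_0-E[T'\mid Z]\|_2^2\le2\Ex(f_0)+2r\lesssim r$. Now apply Lemma~\ref{lem:peel}(b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:KM}]
In Example~\ref{ex:known}, $\varrho=1$. For Example~\ref{ex:KM} we use the martingale method of \citet{Gill}. Let $U_{(n)}$ be the largest observed time in the second sample, let $F=1-S$, and let $y(t)=\Pr(U\ge t)=S(t-)G(t-)$. Put
\[
Q_1(t)=\frac{\hat S(t\wedge U_{(n)})}{S(t\wedge U_{(n)})},\qquad Q_2(t)=\frac{Y(t)}{ny(t)} .
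\]
For $t\le U_{(n)}$, the function $\varrho(t)=W(t)G(t-)$ equals $Q_1(t-)/Q_2(t)$.

On $\{y>0\}$, the process $Q_2$ is a martingale with mean one and variance at most $1/(ny(t))$. On $\{S>0\}$, the process $Q_1$ is a nonnegative martingale with mean one and predictable variation
\[
\langle Q_1\rangle(t)=\int_{[0,t]}Q_1(s-)^2\,\frac{\indi{Y(s)>0}}{Y(s)}\,\frac{dF(s)}{S(s)}
\]
\citep[Section~3.2]{FH}. This holds with or without atoms in $F$ and $G$.

For $B\ge2$, let $\Omega$ be the event that $\sup Q_1\le B$ and that $Q_2(t)\ge1/2$ whenever $ny(t)\ge B$. By Doob's inequalities, $\Pr(\Omega)\ge1-5/B$. On $\Omega$ we have $Q_2(t)\ge1/B$ for all $t\le U_{(n)}$, since $Y(t)\ge1$ there. For these $t$,
\begin{equation}\label{eq:rho}
\varrho(t)\le B^2,\qquad|\varrho(t)-1|\le B\,\Delta Q(t),\qquad\text{where }\Delta Q(t)=|Q_1(t-)-1|+|Q_2(t)-1| .
\end{equation}
Also, on $\Omega$,
\[
\langle Q_1\rangle(t-)\le\frac{B^3}{nG(t-)}\int_{[0,t)}\frac{dF(s)}{S(s-)S(s)}\le\frac{B^3}{ny(t)} .
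\]
Fix $h>0$. Apply Doob's inequality to $Q_2-1$, and to the integral of the predictable process $\indi{\langle Q_1\rangle\le B^3/(nh)}$ with respect to $Q_1$. For every $x>0$ this gives
\[
\Pr\Big(\Omega\cap\Big\{\sup_{t:\,y(t)\ge h}\Delta Q(t)>x\Big\}\Big)\le\frac{4(B^3+1)}{nhx^2}.
\]
Use this with $h_l=4^{-l}/(nv^2)$ and $x_l=B'v4^{l\theta}$, $l\ge0$. Since $2\theta>1$, the sum of the probabilities can be made as small as we wish by taking $B'$ large. If $y(t)>0$, the least $l$ with $y(t)\ge h_l$ satisfies $4^l\le\max\{1,4/(nv^2y(t))\}$. Together with~\eqref{eq:rho}, this proves~\eqref{eq:W} for $t\le U_{(n)}$.

If $t>U_{(n)}$ and $y(t)>0$, then $\varrho(t)=0$ and $Q_2(t)=0$. On $\Omega$ this forces $ny(t)<B$. Hence $v(nv^2y(t))^{-\theta}\ge v^{1-2\theta}B^{-\theta}\ge1/B$, and~\eqref{eq:W} holds again. Finally, $y(T)=S_T\,g(X)$ is almost surely positive on $\{g(X)>0\}$.
\end{proof}

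\end{document}
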